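# The value of advance notice in a regime-switching diffusion model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what it is worth to the controller of a regime-switching diffusion to learn of each switch $\delta$ units of time before it happens. For a compact control set, regular coefficients and uncontrolled volatility, the value is Lipschitz in $\delta$. At almost every $\delta$ which admits an optimal control, its derivative is an expected Bregman divergence of the maximized Hamiltonian across the jumps of the adjoint process. Neither concavity nor a smooth value function is needed. For linear dynamics with additive noise and a convex, superlinear control cost, we give a necessary and sufficient condition for the value to be concave in $\delta$ for all chains and all regular concave rewards. For controlled volatility, we compute the derivative at $\delta=0$ when the Hamilton–Jacobi–Bellman equation has a smooth solution with a unique, Lipschitz maximizer. We also solve a quadratic loss minimization problem explicitly for every $\delta$.

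## 1 Introduction

This paper sets out to find what the jumps of the adjoint process measure in a regime-switching diffusion model. Donnelly (2011), following Framstad et al. (2004), proved a sufficient maximum principle for this model. Her Remark 3.1 points out that the adjoint process $p$ jumps, by an amount $\eta$, although the state is continuous, and that $\eta$ is absent from the Hamiltonian. It enters the Hamiltonian when the state itself jumps with the chain, as in Zhang et al. (2012).

We show that, with a continuous state, $\eta$ prices advance notice of the switches. Let $v(\delta)$ be the optimal value when the chain is seen $\delta$ units of time ahead. For regular problems with a compact control set and uncontrolled volatility, we prove that

$$v'(\delta)=\mathrm E\int_0^{T-\delta}\sum_{j\ne i}\lambda_{ij}(t+\delta)\Big(\max_a H\big(a,p(t)+\eta_{ij}(t)\big)-H\big(\hat u(t),p(t)+\eta_{ij}(t)\big)\Big)dt. \tag{1.1}$$

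Here $\lambda_{ij}$ is the switching intensity, $\hat u$ is an optimal control with notice $\delta$, and $H$ is the Hamiltonian along its trajectory. The formula holds at almost every $\delta$ for which $\hat u$ exists, and at every $\delta$ for which the problem is well posed. It leads to two global results.

* Under Donnelly's concavity conditions, with an interior optimal control that acts in all directions, either a short notice has a first-order value or knowledge of the entire path of the chain is worthless.
* For a linear system with drift $Ax+Bu$, additive noise and a convex, superlinear control cost $c$, notice has diminishing returns for all chains and all regular concave rewards exactly when $y\mapsto\max_a(y^\top Ba-c(a))$ is quadratic, with a Hessian $Q$ satisfying $AQ+QA^\top\le0$.

The idea that information has a shadow price is due to Rockafellar and Wets (1976); for continuous time see Back and Pliska (1987) and Davis and Burstein (1992). It underlies the information relaxation bounds of Rogers (2007) and Brown et al. (2010), and our upper bounds in Sections 5 and 6 use penalties of that kind. Bregman divergences are a known measure of the value of information for a single decision; see Frankel and Kamenica (2019) and, in predictive control, Preciado (2026). That the value of information need not be concave goes back to Radner and Stiglitz (1984).

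Moving windows of foresight have been treated in discrete-time linear-quadratic models by Running and Martins (2009), who preview a Markov chain, and by Yu et al. (2020) and Liu et al. (2024), who preview a disturbance. In continuous time, Bank et al. (2022) solve a Gaussian investment problem in which the Brownian motion is seen ahead. Bank and Bielert (2025) characterize sufficiently regular value functions of nonlinear problems of that type by a path-dependent Hamilton–Jacobi–Bellman (HJB) equation. Formula (1.1) gives the exact dependence on the length of the window for nonlinear problems, without regularity of the value function. To our knowledge, it and the two results above are new.

Sections 2 and 3 describe the model and the control problem. Section 4 proves (1.1) and the first of the two results, and Section 5 proves the second. Section 6 treats controlled volatility by dynamic programming. Section 7 solves the quadratic loss minimization problem with notice.

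## 2 The regime-switching diffusion model with notice

Fix $T\in(0,\infty)$. Let $W$ be an $N$-dimensional Brownian motion. Let $\alpha$ be an independent càdlàg Markov chain on $I=\{1,\dots,D\}$, with generator $(g_{ij})$ and $\alpha(0)=i_0$. We put $\alpha(t)=\alpha(T)$ for $t>T$. The total number $\nu$ of switches has moments of all orders.

For $i\neq j$, let $N_{ij}(t)$ count the switches from $i$ to $j$ up to time $t$, and set

$$\lambda_{ij}(t)=g_{ij}\mathbf 1_{\{\alpha(t-)=i,\ t\le T\}},\qquad M_{ij}(t)=N_{ij}(t)-\int_0^t\lambda_{ij}(s)\,ds .$$

The symbol $\sum_{j\ne i}$ denotes a sum over all ordered pairs of distinct states.

A controller with *notice* $\delta\in[0,T]$ has the completed filtration

$$\mathcal F^\delta_t=\sigma\{W(s):s\le t\}\vee\sigma\{\alpha(s):s\le t+\delta\},\qquad t\in[0,T].$$

Thus $\delta=0$ is the usual model, while $\delta=T$ reveals the whole path of the chain at the outset. In each $\mathcal F^\delta$, the process $W$ is a Brownian motion and the processes $M_{ij}(\cdot+\delta)$ are orthogonal martingales. Every square-integrable $\mathcal F^\delta$-martingale is its initial value plus stochastic integrals against these processes. Indeed, this holds for $W$ and for the chain separately, and it passes to the joint filtration by independence.

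For a continuous, not necessarily adapted process $Y$, we write $Y^{[\delta]}(t)$ for the càdlàg version of $\mathrm E(Y(t)\mid\mathcal F_t^\delta)$, that is, the optional projection. By Doob's inequality, $\|\sup_t|Y^{[\delta]}(t)|\|_{L^4}\le\frac43\|\sup_t|Y(t)|\|_{L^4}$. The phrases "a.e." and "in measure", applied to processes, refer to $dt\otimes d\mathbb P$.

## 3 The control problem

Let $U\subset\mathbb R^m$ be nonempty and compact, and let $\mathcal A^\delta$ be the set of $U$-valued, $\mathcal F^\delta$-progressively measurable controls. For $u\in\mathcal A^T$, the state $X=X^u$ solves

$$dX(t)=b(t,X(t),u(t),\alpha(t))\,dt+\sigma(t,X(t),u(t),\alpha(t))\,dW(t),\qquad X(0)=x_0\in\mathbb R^N .$$

The performance criterion and the value with notice $\delta$ are

$$J(u)=\mathrm E\Big(\int_0^Tf(t,X(t),u(t),\alpha(t))\,dt+h(X(T),\alpha(T))\Big),\qquad v(\delta)=\sup_{u\in\mathcal A^\delta}J(u).$$

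The following assumption is in force in Sections 3 and 4.

**Assumption 3.1.** The volatility $\sigma$ does not depend on the control. The functions $b,\sigma,f,h$ are continuous, and differentiable in $x$. Their $x$-derivatives are continuous, bounded, and Lipschitz in $x$ uniformly in the other variables.

The volatility may be degenerate. Define

$$H(t,x,a,i,y)=f(t,x,a,i)+b^\top(t,x,a,i)\,y,\qquad \mathcal H(t,x,a,i,y,q)=H(t,x,a,i,y)+\mathrm{tr}\big(\sigma^\top(t,x,i)q\big).$$

The adjoint equation of $u\in\mathcal A^\delta$ with notice $\delta$ is

$$\begin{aligned}dp(t)&=-\nabla_x\mathcal H(t,X(t),u(t),\alpha(t),p(t),q(t))\,dt+q(t)\,dW(t)+\sum_{j\ne i}\eta_{ij}(t)\,dM_{ij}(t+\delta),\\ p(T)&=\nabla_xh(X(T),\alpha(T)).\end{aligned}\tag{3.1}$$

For $\delta=0$ this is the equation of Donnelly (2011). It is linear and has a unique square-integrable $\mathcal F^\delta$-adapted solution with $(q,\eta)$ previsible. Explicitly, let $\Phi$ solve $d\Phi=b_x\Phi\,dt+\sum_l\sigma^l_x\Phi\,dW_l$ with $\Phi(0)=\mathrm{Id}$, where $\sigma^l$ is the $l$th column of $\sigma$ and derivatives are evaluated along $(X^u,u,\alpha)$. Put

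$$\bar p^u(t)=(\Phi^\top(t))^{-1}\Big(\Phi^\top(T)\nabla_xh+\int_t^T\Phi^\top(s)\nabla_xf\,ds\Big).$$

Integration by parts applied to $\Phi^\top p$ gives $p=(\bar p^u)^{[\delta]}$.

We use two standard consequences of the Burkholder–Davis–Gundy and Gronwall inequalities, valid for every $k\ge1$. First, uniformly in $u\in\mathcal A^T$,

$$\mathrm E\Big(\sup_t|X^u(t)|^k+\sup_t|\bar p^u(t)|^k\ \Big|\ \alpha\Big)\le C_k. \tag{3.2}$$

Second, if $u_n\to u$ in measure, then

$$\sup_t|X^{u_n}(t)-X^u(t)|+\sup_t|\bar p^{u_n}(t)-\bar p^u(t)|\to0\quad\text{in }L^k. \tag{3.3}$$

Constants $C$ never depend on the controls or on the notice.

Define the *Hamiltonian gap* of $u$ at $y\in\mathbb R^N$ by

$$\gamma^u(t,y)=\max_{a\in U}H(t,X^u(t),a,\alpha(t),y)-H(t,X^u(t),u(t),\alpha(t),y)\ \ge0 .$$

For $u\in\mathcal A^\delta$, with $(p,q,\eta)$ given by (3.1), put

$$\Lambda(\delta,u)=\mathrm E\int_0^{T-\delta}\sum_{j\ne i}\lambda_{ij}(t+\delta)\,\gamma^u\big(t,p(t)+\eta_{ij}(t)\big)\,dt .$$

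We call the problem *well posed at $\delta$* if there is $\hat u\in\mathcal A^\delta$ to which every maximizing sequence in $\mathcal A^\delta$ converges in measure. For example, this holds at every $\delta$ if $U$ is convex, $b$ and $\sigma$ are affine in $(x,u)$, and $f=\ell(t,x,i)-c(u)$, with $\ell,h$ concave in $x$ and $c$ strictly convex.

## 4 The marginal value of notice

**Theorem 4.1 (Marginal value of notice).** *Under Assumption 3.1, the function $v$ is nondecreasing and Lipschitz on $[0,T]$. Moreover:*

1. *If $\hat u$ is optimal in $\mathcal A^\delta$, then*
$$\limsup_{\varepsilon\downarrow0}\frac{v(\delta)-v(\delta-\varepsilon)}\varepsilon\ \le\ \Lambda(\delta,\hat u)\ \le\ \liminf_{\varepsilon\downarrow0}\frac{v(\delta+\varepsilon)-v(\delta)}\varepsilon ,$$
*where the first inequality is for $\delta>0$ and the second for $\delta<T$.*
2. *If the problem is well posed at $\delta$, then $v'(\delta)$ exists (one-sidedly at the endpoints) and equals $\Lambda(\delta,\hat u)$.*
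3. *If an optimal control $\hat u_s\in\mathcal A^s$ exists for almost every $s\in[0,\delta]$, then, for any choice of these controls,*
$$v(\delta)=v(0)+\int_0^\delta\Lambda(s,\hat u_s)\,ds .$$

*Remark 4.2.* Write $\hat H(y)=\max_aH(t,X^{\hat u}(t),a,\alpha(t),y)$. By (4.1) below, the optimal drift $\hat b$ is a subgradient of the convex function $\hat H$ at $p$. Hence

$$\gamma^{\hat u}(t,p+\eta)=\hat H(p+\eta)-\hat H(p)-\hat b^\top\eta$$

is a Bregman divergence. Part 3 is an envelope formula in the spirit of Milgrom and Segal (2002), with the filtration as the parameter.

The proof rests on the fact that *every* control with a little more notice is a spike variation of a control without it. We need three lemmas. The first is the classical spike estimate (see Yong and Zhou, 1999, Chapter 3), in a form which is uniform in the controls.

**Lemma 4.3.** *Let $S\subset[0,T]$ be a random set depending measurably on $\alpha$ alone, and let $u,w\in\mathcal A^T$ agree outside $S$. Then*

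$$\Big|J(w)-J(u)-\mathrm E\int_S\big(H(t,X^u,w,\alpha,\bar p^u)-H(t,X^u,u,\alpha,\bar p^u)\big)dt\Big|\le C\,\mathrm E|S|^2 ,$$

*where $|S|$ is the Lebesgue measure of $S$.*

*Proof.* Put $Z=X^w-X^u$. Given $\alpha$, the set $S$ is deterministic and $W$ is a Brownian motion. So (3.2) and Gronwall's inequality give $\mathrm E(\sup|Z|^4\mid\alpha)\le C|S|^4$. Suppressing $t$ and $\alpha$,

$$b(X^w,w)-b(X^u,u)=b(X^u,w)-b(X^u,u)+b_x(X^u,u)Z+R_b,\qquad |R_b|\le C(|Z|^2+|Z|\mathbf 1_S).$$

The same expansion holds for $f$. For $\sigma$ and $h$ it holds with remainders bounded by $C|Z|^2$.

Let $(p,q)$ solve (3.1) for $u$ with notice $T$. There is no jump term, and the usual a priori estimate gives $\mathrm E(\sup|p|^2+\int_0^T|q|^2dt\mid\alpha)\le C$. Integration by parts applied to $p^\top Z$ cancels the terms linear in $Z$ and leaves

$$\begin{aligned}J(w)-J(u)={}&\mathrm E\int_S\big(H(t,X^u,w,\alpha,p)-H(t,X^u,u,\alpha,p)\big)dt\\&+\mathrm E\Big(R_h+\int_0^T\big(R_f+p^\top R_b+\mathrm{tr}(q^\top R_\sigma)\big)dt\Big).\end{aligned}$$

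By the Cauchy–Schwarz inequality given $\alpha$, the second line is at most $C\,\mathrm E|S|^2$ in absolute value. In the first line we may replace $p=(\bar p^u)^{[T]}$ by $\bar p^u$, because $H$ is affine in $p$ with $\mathcal F^T$-adapted coefficients. ∎

The lemma contains the necessary maximum principle. Let $\hat u$ be optimal in $\mathcal A^\delta$, with adjoint process $p$. Changing $\hat u$ to a measurable maximizer of the Hamiltonian on a deterministic interval $S$ gives $\mathrm E\int_S\gamma^{\hat u}(t,p(t))dt\le C|S|^2$. Summing over finer and finer partitions of $[0,T]$, we obtain

$$\gamma^{\hat u}(t,p(t))=0\quad\text{a.e.} \tag{4.1}$$

For $0\le\delta<\delta+\varepsilon\le T$, let $S(\delta,\varepsilon)$ be the set of $t\in[0,T]$ such that $\alpha$ switches in $(t+\delta,t+\delta+\varepsilon]$. Its measure is at most $\varepsilon\nu$. For $u\in\mathcal A^\delta$, put

$$\Gamma(\delta,\varepsilon,u)=\mathrm E\int_{S(\delta,\varepsilon)}\gamma^u\big(t,(\bar p^u)^{[\delta+\varepsilon]}(t)\big)\,dt .$$

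Since $\gamma^u(t,y)\le C(1+|X^u(t)|)(1+|y|)$, we have $0\le\Gamma\le C\varepsilon$ by (3.2).

**Lemma 4.4.**

(a) *For every $u\in\mathcal A^\delta$, we have $v(\delta+\varepsilon)\ge J(u)+\Gamma(\delta,\varepsilon,u)-C\varepsilon^2$.*

(b) *For every $w\in\mathcal A^{\delta+\varepsilon}$ there is $u\in\mathcal A^\delta$, equal to $w$ outside $S(\delta,\varepsilon)$, such that $J(w)\le J(u)+\Gamma(\delta,\varepsilon,u)+C\varepsilon^2$.*

*Proof.* We apply Lemma 4.3 with $S=S(\delta,\varepsilon)$. The processes $\mathbf 1_S,u,w,X^u$ are all $\mathcal F^{\delta+\varepsilon}$-adapted, so $\bar p^u$ may be replaced there by $\tilde p=(\bar p^u)^{[\delta+\varepsilon]}$.

For (a), let $w$ be a measurable maximizer of $H(t,X^u(t),\cdot,\alpha(t),\tilde p(t))$ on $S$, and let $w=u$ elsewhere.

For (b), there is a $U$-valued Borel map $\Psi$ such that, after a change on a null set,

$$w(t)=\Psi\big(t,W(\cdot\wedge t),\alpha(\cdot\wedge(t+\delta+\varepsilon))\big).$$

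Define $u(t)=\Psi(t,W(\cdot\wedge t),\alpha(\cdot\wedge(t+\delta)))$, which is what $w$ would do if no further switch were in sight. Then $u\in\mathcal A^\delta$. Outside $S$ the two stopped paths of $\alpha$ coincide, so $u=w$ there. On $S$ the difference of the Hamiltonians is at most $\gamma^u(t,\tilde p(t))$. ∎

**Lemma 4.5.** *Let $u\in\mathcal A^\delta$ and $\varepsilon_n\downarrow0$. Take either $\delta_n=\delta$ for all $n$ or $\delta_n=\delta-\varepsilon_n$ for all $n$, with $[\delta_n,\delta_n+\varepsilon_n]\subset[0,T]$. If $u_n\in\mathcal A^{\delta_n}$ and $u_n\to u$ in measure, then*

$$\varepsilon_n^{-1}\,\Gamma(\delta_n,\varepsilon_n,u_n)\to\Lambda(\delta,u).$$

*Proof.* Put $S_n=S(\delta_n,\varepsilon_n)$, $\rho_n=\delta-\delta_n$ and $\|Y\|_n^2=\varepsilon_n^{-1}\mathrm E\int_{S_n}|Y(t)|^2dt$. Since $|S_n|\le\varepsilon_n\nu$, every measurable process satisfies

$$\|Y\|_n\le C\,\big\|\sup_t|Y(t)|\big\|_{L^4}. \tag{4.2}$$

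Since $\mathbb P(t\in S_n\mid\mathcal F^{\delta_n}_t)\le\varepsilon_n\max_i|g_{ii}|$, every $\mathcal F^{\delta_n}$-adapted process also satisfies

$$\|Y\|_n^2\le C\,\mathrm E\int_0^T|Y(t)|^2dt. \tag{4.3}$$

*Step 1: the better informed controller sees the post-jump adjoint.* For $t\in S_n$, let $\tau_n(t)$ be the first switch after $t+\delta_n$, and put $s_n(t)=(\tau_n(t)-\delta)^+$. We claim that

$$\big\|Y^{[\delta_n+\varepsilon_n]}(\cdot)-Y^{[\delta]}(s_n(\cdot))\big\|_n\to0 \tag{4.4}$$

for every $Y\in L^4(\Omega,\mathcal F^0_T;C[0,T])$.

By (4.2) and Doob's inequality, the left-hand side is a seminorm in $Y$ bounded by $C\|\sup|Y|\|_{L^4}$. So it suffices to treat $Y(t)=\varphi(t)\xi\chi$, where $\varphi$ is deterministic and continuous, $\xi$ is a bounded function of $W$, and $\chi$ is a bounded function of $\alpha$. Such processes span a dense subspace.

By independence, $Y^{[\delta]}(t)=\varphi(t)\xi(t)\chi(t+\delta)$. Here $\xi(\cdot)$ is the continuous martingale of $\xi$ in the filtration of $W$, and $\chi(\cdot)$ is the càdlàg martingale of $\chi$ in the filtration of $\alpha$. Almost surely there are finitely many switches, and none at time $\delta$. Hence, for large $n$ and all $t\in S_n$,

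$$|t-s_n(t)|\le\varepsilon_n,\qquad s_n(t)+\delta=\tau_n(t)\le t+\delta_n+\varepsilon_n<\tau_n(t)+\varepsilon_n .$$

By continuity of $\varphi\xi(\cdot)$ and right-continuity of $\chi(\cdot)$, the difference in (4.4) tends to zero uniformly on $S_n$, almost surely. Dominated convergence proves (4.4).

Let $(p,q,\eta)$ solve (3.1) for $u$ with notice $\delta$, and put $\tilde p_n=(\bar p^{u_n})^{[\delta_n+\varepsilon_n]}$. Taking $Y=\bar p^u$ in (4.4), and using (3.3) and (4.2), we get

$$\|\tilde p_n-p(s_n(\cdot))\|_n\to0. \tag{4.5}$$

*Step 2: replacing $u_n$ by $u$.* Let $\Theta^u(t)\in C(U;\mathbb R^{1+N})$ be the function

$$a\mapsto(f,b)(t,X^u(t),a,\alpha(t))-(f,b)(t,X^u(t),u(t),\alpha(t)),$$

and put $\Theta^u(t)=0$ and $\gamma^u(t,\cdot)=0$ for $t<0$. Then $\gamma^u(t,y)=\max_a\Theta^u(t)(a)\cdot(1,y)$ and $|\Theta^u(t)|_\infty\le C(1+\sup|X^u|)$. Therefore

$$\begin{aligned}\big|\gamma^{u_n}(t,\tilde p_n(t))-\gamma^u(t-\rho_n,p(s_n(t)))\big|\le{}&|\Theta^{u_n}(t)|_\infty\,|\tilde p_n(t)-p(s_n(t))|\\&+|\Theta^{u_n}(t)-\Theta^u(t-\rho_n)|_\infty\,(1+\sup|p|).\end{aligned}$$

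The process $|\Theta^{u_n}(t)-\Theta^u(t-\rho_n)|_\infty$ is $\mathcal F^{\delta_n}$-adapted, because $\mathcal F^\delta_{t-\rho_n}\subset\mathcal F^{\delta_n}_t$. It tends to zero in $L^2(dt\otimes d\mathbb P)$, by (3.3), the convergence $u_n\to u$ and the continuity of translations in $L^2$. Thus (4.2), (4.3), (4.5) and the Cauchy–Schwarz inequality give

$$\varepsilon_n^{-1}\Gamma(\delta_n,\varepsilon_n,u_n)=\mathrm E\Big(\varepsilon_n^{-1}\int_{S_n}\gamma^u\big(t-\rho_n,p(s_n(t))\big)dt\Big)+o(1). \tag{4.6}$$

*Step 3: compensation.* Put $\gamma_n(s,y)=\varepsilon_n^{-1}\int_{s-\varepsilon_n}^s\gamma^u(t,y)\,dt$. Almost surely, for large $n$, the set $S_n$ is the disjoint union of the intervals $[\tau-\delta_n-\varepsilon_n,\tau-\delta_n)$ over the switching times $\tau>\delta$. The random variable in (4.6) then equals

$$\sum_{\tau>\delta}\gamma_n\big(\tau-\delta,p(\tau-\delta)\big).$$

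For every $n$, both random variables are bounded by $C\nu(1+\sup|X^u|)(1+\sup|p|)$, so their expectations differ by $o(1)$.

If the switch at $\tau=s+\delta$ is from $i$ to $j$, then $p(s)=p(s-)+\eta_{ij}(s)$. Also $\gamma_n$ is $\mathcal F^\delta$-adapted and continuous in $(s,y)$, so $\gamma_n(s,p(s-)+\eta_{ij}(s))$ is previsible. The expectation of the sum is therefore

$$\mathrm E\int_0^{T-\delta}\sum_{j\ne i}\lambda_{ij}(s+\delta)\,\gamma_n\big(s,p(s-)+\eta_{ij}(s)\big)\,ds .$$

Apply Lebesgue's differentiation theorem for a countable dense set of $y$, and use the pathwise Lipschitz bound on $\gamma^u(t,\cdot)$. This shows that, a.e., $\gamma_n(s,y)\to\gamma^u(s,y)$ for all $y$. Since $\mathrm E\int\lambda_{ij}(s+\delta)|\eta_{ij}(s)|^2ds<\infty$, dominated convergence gives the limit $\Lambda(\delta,u)$. ∎

*Proof of Theorem 4.1.* The sets $\mathcal A^\delta$ increase with $\delta$, and Lemma 4.4(b) gives $v(\delta+\varepsilon)\le v(\delta)+C\varepsilon$. So $v$ is nondecreasing and Lipschitz. Now fix any sequence $\varepsilon_n\downarrow0$.

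*Part 1.* The second inequality follows from Lemmas 4.4(a) and 4.5 with $u_n=u=\hat u$. For the first, apply Lemma 4.4(b) to $w=\hat u$, with $\delta-\varepsilon_n$ in place of $\delta$. This gives $u_n\in\mathcal A^{\delta-\varepsilon_n}$ with

$$v(\delta)\le v(\delta-\varepsilon_n)+\Gamma(\delta-\varepsilon_n,\varepsilon_n,u_n)+C\varepsilon_n^2 .$$

Each $u_n$ differs from $\hat u$ on a set of measure at most $\varepsilon_n\mathrm E\nu$, so Lemma 4.5 applies.

*Part 2.* We need the two reverse bounds. Apply Lemma 4.4(b) to an $\varepsilon_n^2$-optimal control in $\mathcal A^{\delta+\varepsilon_n}$. This gives $u_n\in\mathcal A^\delta$ with

$$v(\delta)\le v(\delta+\varepsilon_n)\le J(u_n)+\Gamma(\delta,\varepsilon_n,u_n)+C\varepsilon_n^2 .$$

As $\Gamma\le C\varepsilon_n$, the sequence $u_n$ is maximizing, so $u_n\to\hat u$ in measure. Lemma 4.5 yields $v(\delta+\varepsilon_n)\le v(\delta)+\varepsilon_n\Lambda(\delta,\hat u)+o(\varepsilon_n)$.

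Next let $u_n$ be $\varepsilon_n^2$-optimal in $\mathcal A^{\delta-\varepsilon_n}$. By continuity of $v$, this sequence is also maximizing in $\mathcal A^\delta$. Lemmas 4.4(a) and 4.5 yield $v(\delta)\ge v(\delta-\varepsilon_n)+\varepsilon_n\Lambda(\delta,\hat u)+o(\varepsilon_n)$.

*Part 3.* A Lipschitz function is the integral of its derivative, and Part 1 identifies that derivative almost everywhere. ∎

We now combine the theorem with the sufficient maximum principle.

**Corollary 4.6 (All or nothing).** *Let Assumption 3.1 hold, let $\delta<T$, and let $\hat u$ be optimal in $\mathcal A^\delta$, with adjoint solution $(p,q,\eta)$. Suppose that*

* *$h(\cdot,i)$ is concave for each $i$, and $\hat{\mathcal H}(x)=\max_a\mathcal H(t,x,a,\alpha(t),p(t),q(t))$ is concave in $x$, a.e.;*
* *$f$ and $b$ are differentiable in the control, $\partial_ub$ has rank $N$, and $\hat u$ lies in the interior of $U$, a.e.*

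*Then the following are equivalent:*

(a) *$\lambda_{ij}(t+\delta)\eta_{ij}(t)=0$ a.e., for all $i\ne j$;*

(b) *$v(T)=v(\delta)$;*

(c) *$\liminf_{\varepsilon\downarrow0}\varepsilon^{-1}(v(\delta+\varepsilon)-v(\delta))=0$.*

*Proof.* Under (a), the pair $(p,q)$ also solves (3.1) with notice $T$, so we can repeat the argument of Donnelly (2011, Theorem 4.1) in $\mathcal F^T$. Write $\hat X=X^{\hat u}$ and suppress $(t,\alpha,p,q)$. For $u\in\mathcal A^T$, concavity of $h$ and integration by parts give

$$J(u)-J(\hat u)\le\mathrm E\int_0^T\Big(\mathcal H(X^u,u)-\mathcal H(\hat X,\hat u)-(X^u-\hat X)^\top\nabla_x\mathcal H(\hat X,\hat u)\Big)dt .$$

The concave function $\hat{\mathcal H}$ dominates $\mathcal H(\cdot,\hat u)$, and by (4.1) the two agree at $\hat X$. Any supergradient of $\hat{\mathcal H}$ at $\hat X$ therefore equals $\nabla_x\mathcal H(\hat X,\hat u)$. So the integrand is nonpositive, which proves (b).

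Clearly (b) implies (c). Under (c), Theorem 4.1 gives $\Lambda(\delta,\hat u)=0$. Thus, a.e. on $\{\lambda_{ij}(t+\delta)>0\}$, the interior point $\hat u(t)$ maximizes $H$ both at $p$ and at $p+\eta_{ij}$. Subtracting the first-order conditions gives $(\partial_ub)^\top\eta_{ij}=0$, and (a) follows. ∎

## 5 Diminishing returns to notice

We next ask when each further instant of notice is worth no more than the one before. Fix $T$, matrices $A\in\mathbb R^{N\times N}$ and $B\in\mathbb R^{N\times m}$, and a convex function $c:\mathbb R^m\to\mathbb R$ with $c(a)/|a|\to\infty$ as $|a|\to\infty$. Consider

$$dX=\big(AX+Bu+b_0(t,\alpha)\big)dt+\sigma(t,\alpha)\,dW,\qquad f(t,x,a,i)=\ell(t,x,i)-c(a),$$

with bounded $\mathbb R^m$-valued controls. By an *environment* we mean a choice of the chain, of $x_0$, of continuous $b_0$ and $\sigma$, and of rewards $\ell,h$ which are concave in $x$ and have the regularity in Assumption 3.1. Put

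$$k(y)=\max_{a\in\mathbb R^m}\big(y^\top Ba-c(a)\big).$$

This problem reduces to that of Section 3. Here $\Phi(t)=e^{At}$, so $|\bar p^u|\le K$ for a constant $K$ independent of $u$. The reward coming from $\ell$ and $h$ has pathwise gradient $B^\top\bar p^u$ with respect to $u$, and so is $K|B|$-Lipschitz on $L^1[0,T]$. Choose a closed ball $U$ about the origin outside which $c(a)-c(0)>K|B||a|$. Setting a control to zero wherever it leaves $U$ does not decrease $J$. Moreover, for $|y|\le K$ the maximum defining $k(y)$ is attained in $U$.

We may therefore use the control set $U$. An optimal control exists for each $\delta$, since $J$ is concave and continuous on the closed, bounded, convex set $\mathcal A^\delta\subset L^2$.

**Theorem 5.1 (Diminishing returns).** *The following are equivalent.*

(a) *In every environment, $v$ is concave on $[0,T]$.*

(b) *The function $k$ is a polynomial of degree at most two, and its Hessian $Q$ satisfies $AQ+QA^\top\le0$.*

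*When they hold, every optimal $\hat u\in\mathcal A^\delta$ satisfies, for $0\le\varepsilon\le T-\delta$,*

$$v(\delta+\varepsilon)-v(\delta)\le\varepsilon\Lambda(\delta,\hat u)=\frac\varepsilon2\,\mathrm E\int_0^{T-\delta}\sum_{j\ne i}\lambda_{ij}(t+\delta)\,\eta_{ij}^\top(t)\,Q\,\eta_{ij}(t)\,dt. \tag{5.1}$$

*Proof.* Assume (b). As $k$ is convex, $Q\ge0$; write $|y|_Q^2=y^\top Qy$. By (4.1), $B\hat u(t)$ is a subgradient of $k$ at $p(t)$, so

$$\gamma^{\hat u}(t,y)=\tfrac12|y-p(t)|_Q^2\qquad\text{for }|y|\le K .$$

We have $|p(t-)+\eta_{ij}(t)|\le K$ at the jumps of $N_{ij}(\cdot+\delta)$, and hence a.e. on $\{\lambda_{ij}(t+\delta)>0\}$. This proves the equality in (5.1).

Put $\tilde p=(\bar p^{\hat u})^{[\delta+\varepsilon]}$. For $u\in\mathcal A^{\delta+\varepsilon}$, concavity of $\ell$ and $h$ gives

$$J(u)-J(\hat u)\le\mathrm E\int_0^T\big((\bar p^{\hat u})^\top B(u-\hat u)-c(u)+c(\hat u)\big)dt\le\frac12\mathrm E\int_0^T|\tilde p-p|_Q^2\,dt, \tag{5.2}$$

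where in the last step we replaced $\bar p^{\hat u}$ by $\tilde p$ and maximized over $u(t)$.

The process $Y(s)=e^{A^\top s}p(s)+\int_0^se^{A^\top r}\nabla_x\ell\,dr$ is an $\mathcal F^\delta$-martingale, with

$$dY(s)=e^{A^\top s}\Big(q(s)\,dW(s)+\sum_{j\ne i}\eta_{ij}(s)\,dM_{ij}(s+\delta)\Big).$$

Also $e^{A^\top t}(\bar p^{\hat u}(t)-p(t))=Y(T)-Y(t)$. We condition this identity on $\mathcal F^{\delta+\varepsilon}_t$. Put $t'=(t+\varepsilon)\wedge T$. Since $\mathcal F_t^{\delta+\varepsilon}\subset\mathcal F^\delta_{t'}$, we may replace $Y(T)$ by $Y(t')$. The Brownian integral over $(t,t']$ has zero mean given $\mathcal F_t^T\supset\mathcal F_t^{\delta+\varepsilon}$. Hence

$$\tilde p(t)-p(t)=\mathrm E\Big(\sum_{j\ne i}\int_t^{t'}e^{A^\top(s-t)}\eta_{ij}(s)\,dM_{ij}(s+\delta)\ \Big|\ \mathcal F_t^{\delta+\varepsilon}\Big).$$

The condition $AQ+QA^\top\le0$ implies $|e^{A^\top r}y|_Q\le|y|_Q$ for $r\ge0$. By Jensen's inequality and the Itô isometry,

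$$\mathrm E|\tilde p(t)-p(t)|_Q^2\le\mathrm E\int_t^{t'}\sum_{j\ne i}\lambda_{ij}(s+\delta)\,|\eta_{ij}(s)|_Q^2\,ds .$$

Integrating over $t$ and using (5.2) proves (5.1).

By (5.1) and Theorem 4.1, for almost every $\delta$ we have $v(r)-v(\delta)\le(r-\delta)v'(\delta)$ for all $r>\delta$. For fixed $r$, the locally Lipschitz function $\delta\mapsto(v(r)-v(\delta))/(r-\delta)$ therefore has a nonpositive derivative almost everywhere on $[0,r)$. So it is nonincreasing for each $r$, which means that $v$ is concave.

Conversely, assume (a). Take $I=\{1,2\}$ with $g_{12}=g_{21}=g$, and let $x_0,b_0,\sigma$ vanish. For $\xi\in\mathbb R^N$ and a $C^1$ path $y:[0,T]\to\mathbb R^N$, choose the linear rewards

$$\ell(t,x,i)=-\big(y'(t)+A^\top y(t)\big)^\top x,\qquad h(x,i)=\big(y(T)+(-1)^i\xi\big)^\top x .$$

Then $\bar p(t)=y(t)+(-1)^{\alpha(T)}e^{A^\top(T-t)}\xi$ for every control, and $J(u)=\mathrm E\int_0^T(\bar p^\top Bu-c(u))dt$. Pointwise maximization gives

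$$v(\delta)=\mathrm E\int_0^Tk\Big(y(t)+(-1)^{\alpha(t+\delta)}e^{-2g(T-t-\delta)^+}e^{A^\top(T-t)}\xi\Big)dt .$$

Put $\Delta(y,\xi)=\frac12\big(k(y+\xi)+k(y-\xi)\big)-k(y)$. As $g\to\infty$,

$$v(\delta)-v(0)\to\int_0^\delta\Delta\big(y(T-s),e^{A^\top s}\xi\big)\,ds .$$

The limit is concave in $\delta$, so its continuous integrand is nonincreasing. Since the path $y$ is arbitrary,

$$\Delta(y_1,e^{A^\top s}\xi)\le\Delta(y_0,\xi)\qquad\text{for all }y_0,y_1,\xi\in\mathbb R^N,\ s\in(0,T]. \tag{5.3}$$

Letting $s\downarrow0$ shows that $\Delta(y,\xi)$ does not depend on $y$. The same is then true of the second differences of each mollification of $k$, which consequently has a constant Hessian. So $k$ is a locally uniform limit of polynomials of degree at most two, and is itself such a polynomial. Now $\Delta(y,\xi)=\frac12|\xi|_Q^2$, and differentiating (5.3) at $s=0$ gives $AQ+QA^\top\le0$. ∎

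*Remark 5.2.* If $c(a)=\frac12a^\top Ra$ with $R$ positive definite, then $Q=BR^{-1}B^\top$. If $B$ is invertible, condition (b) forces $c$ to be quadratic. Even for a quadratic cost, (b) fails for the double integrator, in which the control is an acceleration. When (b) holds, (5.1) at $\delta=0$ bounds the value of any amount of notice in terms of the ordinary adjoint process $\eta$.

## 6 Connection to dynamic programming

When the control enters the volatility, a warning of length $\delta$ can move the state by order $\sqrt\delta$, and second derivatives contribute. We treat this case at $\delta=0$, replacing Assumption 3.1 by the following. Write

$$L^{a,i}\varphi=\partial_t\varphi+b^\top(t,x,a,i)\nabla_x\varphi+\tfrac12\mathrm{tr}\big(\sigma\sigma^\top(t,x,a,i)D_x^2\varphi\big).$$

**Assumption 6.1.** The set $U$ is compact and $b,\sigma,f,h$ are continuous. The functions $b,\sigma$ are Lipschitz in $(x,a)$ uniformly in $t$, and $f,h$ have polynomial growth. There are functions $V_i\in C^{1,2}([0,T]\times\mathbb R^N)$, of polynomial growth together with their derivatives, which solve the HJB equation

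$$\max_{a\in U}F(t,x,a,i)=0,\quad V_i(T,\cdot)=h(\cdot,i),\qquad\text{where }F=f+L^{a,i}V_i+\sum_{j=1}^Dg_{ij}V_j .$$

The maximum is attained at a unique point $u^\star(t,x,i)$, which is Lipschitz in $x$ uniformly in $t$.

By uniqueness, $u^\star$ is continuous. Let $X^\star$ be the state under this feedback. We pair the coefficients of regime $i$ with the value function of regime $j$:

$$H_j(t,x,a,i)=f(t,x,a,i)+b^\top(t,x,a,i)\nabla_xV_j(t,x)+\tfrac12\mathrm{tr}\big(\sigma\sigma^\top(t,x,a,i)D_x^2V_j(t,x)\big).$$

**Theorem 6.2.** *Under Assumption 6.1,*

$$v'(0+)=\mathrm E\int_0^T\sum_{j\ne i}\lambda_{ij}(t)\Big(\max_{a\in U}H_j(t,X^\star(t),a,i)-H_j\big(t,X^\star(t),u^\star(t,X^\star(t),i),i\big)\Big)dt .$$

*Proof.* Let $u\in\mathcal A^\delta$ and $X=X^u$. Itô's formula, applied in $\mathcal F^T$ between the switches, gives

$$J(u)-V_{i_0}(0,x_0)=\mathrm E\int_0^TF\,dt+\sum_{j\ne i}\mathrm E\int_0^T(V_j-V_i)(t,X(t))\,dM_{ij}(t).$$

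The last integrals are Stieltjes integrals. They need not have zero mean, because $X$ anticipates the chain.

Expand $(V_j-V_i)(t,X(t))$ by Itô's formula from time $(t-\delta)^+$. The initial term is continuous and $\mathcal F^0$-adapted as a process in $t$, so its integral against $M_{ij}$ has zero mean. The Brownian term contributes zero mean given $\alpha$. Fubini's theorem, applied to the drift term, gives

$$J(u)-V_{i_0}(0,x_0)=\mathrm E\int_0^T\Big(F+\sum_{j\ne i}\big(M_{ij}(t+\delta)-M_{ij}(t)\big)L^{u(t),\alpha(t)}(V_j-V_i)\Big)dt. \tag{6.1}$$

Taking $\delta=0$ shows that $v(0)=V_{i_0}(0,x_0)$.

Put $F_j=F+L^{a,i}(V_j-V_i)$, which differs from $H_j$ by a term not depending on $a$. Let $E_0(t)$ be the event that there is no switch in $(t,t+\delta]$. Let $E_j(t)$ be the event that there is exactly one, and that it is into state $j$. The moments of $X$ given $\alpha$ are bounded uniformly in $u$, so windows with two or more switches contribute $O(\delta^2)$ to (6.1). So does the compensator on windows with one switch, and on times $t>T-\delta$. Thus, uniformly in $u$,

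$$\begin{aligned}J(u)-v(0)={}&\mathrm E\int_0^T\mathbf 1_{E_0}F\,dt+\mathrm E\int_0^T\sum_{j\in I}\mathbf 1_{E_j}F_j\,dt\\&-\delta\,\mathrm E\int_0^T\sum_{j:\,j\ne\alpha(t)}g_{\alpha(t)j}(F_j-F)\,dt+O(\delta^2),\end{aligned}\tag{6.2}$$

where all functions are evaluated at $(t,X(t),u(t),\alpha(t))$.

Say that a family $u_\delta\in\mathcal A^\delta$ *tracks* $u^\star$ if $u_\delta(t)-u^\star(t,X^{u_\delta}(t),\alpha(t))\to0$ in measure as $\delta\downarrow0$. For such a family, Gronwall's inequality gives $\sup|X^{u_\delta}-X^\star|\to0$ in every $L^k$. Since $F=0$ at $u^\star$, the third term of (6.2) is

$$-\delta\,\mathrm E\int_0^T\sum_{j\ne i}\lambda_{ij}\,F_j\big(t,X^\star,u^\star(t,X^\star,i),i\big)\,dt+o(\delta).$$

In the second term, the integrand vanishes outside a time set of measure at most $\delta\nu$. So we may replace $X^{u_\delta}$ by $X^\star$ at a cost of $o(\delta)$. For $j\ne\alpha(t)$ and $t\le T-\delta$, we have $\mathbb P(E_j(t)\mid\mathcal F^0_t)=g_{\alpha(t)j}\delta+O(\delta^2)$. The second term is therefore at most

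$$\delta\,\mathrm E\int_0^T\sum_{j\ne i}\lambda_{ij}\max_aF_j(t,X^\star,a,i)\,dt+o(\delta),$$

with equality if $u_\delta(t)$ maximizes $F_j(t,X^\star(t),\cdot,\alpha(t))$ on $E_j(t)$.

For the lower bound, use a measurable maximizer of this kind on each $E_j(t)$, and use the feedback $u^\star$ otherwise. This family tracks $u^\star$, and the first term of (6.2) vanishes.

For the upper bound, let $u_\delta$ be $\delta^2$-optimal. Since $F\le0$ and $v(\delta)\ge v(0)$, equation (6.2) gives $\mathrm E\int\mathbf 1_{E_0}|F|\,dt=O(\delta)$. Hence $F\to0$ in measure. For bounded $x$, the function $F$ is bounded away from zero when $a$ is bounded away from $u^\star(t,x,i)$. So $u_\delta$ tracks $u^\star$. As the first term of (6.2) is nonpositive, the upper bound follows. ∎

*Remark 6.3.* For $V_i\in C^{1,3}$, Donnelly (2011, Theorem 5.1) shows that $p+\eta_{ij}=\nabla_xV_j$ while the chain is in state $i$. If $\sigma$ is uncontrolled, the trace terms cancel and Theorem 6.2 agrees with (1.1).

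## 7 Application: quadratic loss minimization with notice

Consider the market of Donnelly (2011, Section 6). The interest rate $r(t,i)$, the market price of risk $\theta(t,i)$ and the volatility $\sigma(t,i)\ne0$ are taken to be continuous in $t$. If the amount $u(t)$ is held in the risky asset, wealth satisfies

$$dX=(rX+u\sigma\theta)\,dt+u\sigma\,dW,\qquad X(0)=x_0 ,$$

with coefficients evaluated at $(t,\alpha(t))$. For $d\in\mathbb R$, let $\mathcal L(\delta)$ be the infimum of $\mathrm E(X(T)-d)^2$ over square-integrable, $\mathcal F^\delta$-progressively measurable $u$. The control set is unbounded, so we argue directly.

Define

$$\bar\phi(t)=e^{\int_t^T(2r-\theta^2)ds},\qquad\bar\psi(t)=e^{\int_t^T(r-\theta^2)ds}.$$

Let $\phi(t,i)$ and $\psi(t,i)$ be their means when the chain starts from $i$ at time $t$. Up to constant factors, these are Donnelly's functions. Put

$$z=\frac\psi\phi,\qquad\kappa(t,i)=\sum_{j:\,j\ne i}g_{ij}\,\phi(t,j)\big(z(t,j)-z(t,i)\big)^2 .$$

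**Theorem 7.1.** *For every $\delta\in[0,T]$,*

$$\mathcal L(\delta)=\phi(0,i_0)\big(x_0-d\,z(0,i_0)\big)^2+d^2\,\mathrm E\int_0^T\kappa(s,\alpha(s))\exp\Big\{-\int_{(s-\delta)^+}^s\theta^2dt\Big\}ds. \tag{7.1}$$

*With $t'=(t+\delta)\wedge T$, the infimum is attained by*

$$\hat u(t)=-\frac{\theta(t)}{\sigma(t)}\Big(X(t)-d\,e^{-\int_t^{t'}r\,ds}\,z(t',\alpha(t'))\Big).$$

*If the chain is irreducible, $d\ne0$, $\theta$ never vanishes and $\delta>0$, then $\mathcal L(\delta)=\mathcal L(0)$ if and only if $r(t,i)$ does not depend on $i$.*

*Proof.* Put $y=u\sigma+\theta X$. In $\mathcal F^T$, the process $\bar\phi X^2-2d\bar\psi X$ has drift $\bar\phi y^2-2d\bar\psi\theta y$, and its local martingale part is a martingale. Since $y$ is $\mathcal F^\delta$-adapted,

$$\mathrm E(X(T)-d)^2=d^2+\phi(0,i_0)x_0^2-2d\psi(0,i_0)x_0+\mathrm E\int_0^T\big(\bar\phi^{[\delta]}y^2-2d\bar\psi^{[\delta]}\theta y\big)dt .$$

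By the Markov property, $\bar\phi^{[\delta]}(t)=e^{\int_t^{t'}(2r-\theta^2)ds}\phi(t',\alpha(t'))$, and similarly for $\bar\psi^{[\delta]}$. The integrand is least at $y=d\theta\bar\psi^{[\delta]}/\bar\phi^{[\delta]}$. This is the stated feedback, which is admissible because it is affine in $X$ with bounded coefficients. With $\zeta=\psi^2/\phi$, we obtain

$$\mathcal L(\delta)=\phi(0,i_0)\big(x_0-dz(0,i_0)\big)^2+d^2\Big(1-\zeta(0,i_0)-\mathrm E\int_0^T\theta^2(t)\,e^{-\int_t^{t'}\theta^2}\zeta(t',\alpha(t'))\,dt\Big). \tag{7.2}$$

Let $G=(g_{ij})$ act on the regime variable. The Feynman–Kac equations

$$\partial_t\phi+(2r-\theta^2)\phi+G\phi=0,\qquad\partial_t\psi+(r-\theta^2)\psi+G\psi=0 \tag{7.3}$$

give $\partial_t\zeta=\theta^2\zeta-2zG\psi+z^2G\phi$. Hence $\partial_t\zeta+G\zeta=\theta^2\zeta+\kappa$. By Dynkin's formula,

$$1-\zeta(0,i_0)=\mathrm E\int_0^T(\theta^2\zeta+\kappa)\,dt$$

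and

$$\mathrm E\Big(e^{-\int_t^{t'}\theta^2}\zeta(t',\alpha(t'))\ \Big|\ \mathcal F^0_t\Big)=\zeta(t,\alpha(t))+\mathrm E\Big(\int_t^{t'}e^{-\int_t^s\theta^2}\kappa(s,\alpha(s))\,ds\ \Big|\ \mathcal F^0_t\Big).$$

Substitute both into (7.2) and exchange the order of integration. Formula (7.1) then follows from

$$\int_{(s-\delta)^+}^s\theta^2(t)\,e^{-\int_t^s\theta^2}dt=1-e^{-\int_{(s-\delta)^+}^s\theta^2}.$$

If $r$ does not depend on the regime, then $z(t,i)=e^{-\int_t^Tr\,ds}$, so $\kappa=0$ and $\mathcal L$ is constant. Conversely, under the stated conditions, $\mathcal L(\delta)=\mathcal L(0)$ forces $\kappa\equiv0$. By irreducibility, $z$ then does not depend on $i$. Substituting $\psi=z\phi$ into (7.3) gives $r(t,i)=z'(t)/z(t)$ for every $i$. ∎

*Remark 7.2.* At $\delta=0$, the second term of (7.1) is the unhedgeable loss due to switching found by Zhou and Yin (2003). Notice discounts the loss from each switch by the squared market price of risk accumulated during the warning. In particular, $-\mathcal L'(0+)=d^2\,\mathrm E\int_0^T\theta^2\kappa\,dt$, which is the expression in Theorem 6.2 for this model.

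*Remark 7.3.* If only the mean return and the volatility of the risky asset switch, then no amount of notice is of any use. Yet $\eta_{ij}=-2(\phi(t,j)-\phi(t,i))(X-dz)$ is in general nonzero. So the equivalence in Corollary 4.6 does not carry over to this problem, in which the volatility is controlled.
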